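# Coupled Latin Supercube Sampling: Removing Interactions Between Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Latin supercube sampling (LSS) splits the variables of an integrand into $k$ blocks, gives each block an $n$ point rule, and joins the rules in independent random orders. Owen's theorem on its accuracy leaves every interaction between blocks at the Monte Carlo rate. This paper keeps the same points and changes only the orders. Suppose that the block rules are independent and unbiased. For each fixed square integrable integrand, the new orders attain the variance of the full $n^k$ point product rule up to $o(1/n)$, even when $k=\infty$. No integrand has more than $1+o(1)$ times its LSS variance.

The main bound is nonasymptotic and does not involve $k$. For blocks of bounded size, and uniformly over integrands with bounded mean squared gradient, it removes from the leading variance any prescribed family of overlapping interactions of bounded order with $o(n)$ members per block. In the same setting, a second construction removes all interactions of up to three blocks when $k=o(n)$, and of up to five blocks when $k=o(\sqrt n)$. None of these three growth conditions can be relaxed.

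## 1 Introduction

We wish to estimate

$$I=\int_{[0,1)^d}f(X)\,dX\qquad\text{by}\qquad \hat I=\frac1n\sum_{i=0}^{n-1}f(X_i),$$

where $d$ may be comparable to $n$, or infinite.

In the Latin supercube method of Owen [16], the variables are partitioned into blocks $\mathcal A_1,\dots,\mathcal A_k$. Each block receives a quasi-Monte Carlo (QMC) or randomized QMC (RQMC) rule, and the points of each rule are shuffled independently. Theorems 1 and 2 of [16] give, for finite $k$ and under uniform error conditions on the rules,

$$V_{\rm LSS}(\hat I)=\frac1n\Big(\sigma^2-\sum_{r=1}^k\sum_{u\subseteq\mathcal A_r}\sigma_u^2\Big)+o\Big(\frac1n\Big).\tag{1}$$

Here $\sigma^2$ is the variance of $f$ and the $\sigma_u^2$ are its ANOVA components.

Only the interactions inside a block are subtracted in (1). We ask how much more can be subtracted by ordering the same points differently, while doing essentially no worse than LSS on any integrand.

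### 1.1 Examples

In a queue or a particle trajectory, each step may interact strongly with the next few. Any partition into two or more blocks cuts some of these interactions. In a portfolio, one market factor may interact with each of many assets, but it can belong to only one block. In other problems the important interactions are believed to be of low order, but nobody knows which they are.

### 1.2 Outline of this article

#### 1.2.1 Background and survey

Section 2 gives notation. Section 3 reviews earlier methods and the ideas borrowed from them.

#### 1.2.2 New results

Section 4 studies ordinary LSS with independent unbiased rules and $k\le\infty$. When the rules are also consistent, Theorem 1 gives a necessary and sufficient condition for (1).

Section 5 introduces coupled run orders. Section 6 contains Theorem 2, the main result. It is a two sided, finite sample version of (1) in which the partition is replaced by a sparse family of overlapping groups of blocks. One consequence is that, under the hypotheses of Owen's Theorem 2, the whole leading term of (1) can be eliminated. This section also treats nonrandom points and smooth integrands.

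Section 7 treats all interactions of up to five blocks, with no knowledge of which ones matter. Section 8 gives a lower bound and deduces the three sharp thresholds stated in the abstract. Conclusions are in Section 9.

## 2 Run orders and functional ANOVAs

We allow $k\le\infty$ and $s_r=|\mathcal A_r|\le\infty$. Let $\lambda_r$ be the uniform distribution on $[0,1)^{\mathcal A_r}$. Block $r$ has points $\mathcal X^r_0,\dots,\mathcal X^r_{n-1}$, with empirical distribution $\mu_r$. Write $\mathcal X$ for all of these points. Unless stated otherwise, $f\in L^2$ and we assume:

**(U)** The point sets of different blocks are independent, and $E\mu_r=\lambda_r$.

The rules are *consistent* if $\mu_r(\phi)\to\lambda_r(\phi)$ in mean square as $n\to\infty$, for each $r$ and each $\phi\in L^2(\lambda_r)$.

A *run order* is a list of random permutations $\pi_r$, giving

$$X_i=(\mathcal X^1_{\pi_1(i)},\mathcal X^2_{\pi_2(i)},\dots).$$

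The permutations may depend on each other and on $\mathcal X$, but not on $f$. In LSS they are independent and uniform.

We use the ANOVA decomposition $f=\sum_vf_v$ in which each block counts as one variable. The sum is over finite sets $v$ of blocks; see [16, Section 10] for $k=\infty$. Put $f_{\rm add}=\sum_{|v|\le1}f_v$.

**Definition 1** *A pattern is a family $\mathcal H$ of finite sets of blocks that contains all singletons and is closed under taking subsets. Its order is $\sup_{v\in\mathcal H}|v|$. Its degree is*

$$\sup_r\#\{v\in\mathcal H:\ |v|\ge2,\ \max v=r\}.$$

Windows of $c$ consecutive blocks generate a pattern of degree at most $2^{c-1}-1$. The pairs $\{1,r\}$ give a pattern of degree 1. Let $\mathcal H_c$ be the pattern of all sets of at most $c$ blocks, and define

$$\rho^2(\mathcal H)=\sum_{v\notin\mathcal H}\|f_v\|^2,\qquad \rho^2=\rho^2(\mathcal H_1).$$

The leading term of (1) is $\rho^2/n$.

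The *grid* is $G=\{0,\dots,n-1\}^k$, with its uniform product distribution and norm $\|\cdot\|_G$. On it, let $F(i_1,i_2,\dots)=f(\mathcal X^1_{i_1},\mathcal X^2_{i_2},\dots)$. By (U), $E\|F\|_G^2=\|f\|^2$. The function $F$ has its own ANOVA terms $F_w$, and $I_G=F_\emptyset$ is the value of the product rule. Define

$$R^2(\mathcal H)=\sum_{w\notin\mathcal H}\|F_w\|_G^2,\qquad R^2=R^2(\mathcal H_1),\qquad \delta(\mathcal H)=\rho^2(\mathcal H)-ER^2(\mathcal H).$$

All the run orders that we construct satisfy $E(\hat I\mid\mathcal X)=I_G$. For them, as for LSS,

$$E\hat I=I,\qquad V(\hat I)=V(I_G)+EV(\hat I\mid\mathcal X).\tag{2}$$

## 3 Earlier methods

For single variable stratified blocks, (1) is Stein's formula for Latin hypercube sampling [21]. Shields and Zhang [20] study related designs based on disjoint groups. Paulin et al. [18] construct special Sobol' points that are well stratified on all consecutive pairs of variables.

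Scrambled nets have variance $o(1/n)$ for each square integrable $f$ of finitely many variables. Their worst case variance relative to Monte Carlo can grow with $d$. The coarse scrambling of Suzuki [22] reduces this ratio to $O(\log d)$; see [17] for a survey. These methods construct new points, whereas we must work with arbitrary given block rules.

The closest method is sampling by orthogonal arrays, due to Owen [14] and Tang [23]. An array of strength $c$ with many levels removes the interactions of order at most $c$. Rao's bound [19] limits it to $O(n^{1/\lfloor c/2\rfloor})$ columns. For strength two this exponent is classically attained, so the threshold for $c=2$ below is essentially known for single variable blocks. For strengths three, four and five, the classical linear arrays available over every large field have about $n^{2/3}$, $n^{3/7}$ and $n^{1/3}$ columns [3, 26]. Yekhanin [25] recently reached the optimal exponents for codes of distance four and five. Those codes are nonlinear, so they do not yield arrays by duality. We reach Rao's exponent at these three strengths by requiring balance only in mean square.

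Several of our tools are borrowed.

- Sorting points before matching them is used in array-RQMC [8] and sequential QMC [5].
- Random linear digit maps are used by Matoušek [12]. Lemma 2 is the standard variance formula for a digital shift [9].
- Lemma 4 is a randomized form of Varshamov's greedy argument [24]. It is related to the randomized lattice constructions of [2, 7].
- Lemma 6 uses Gold's quadratic map [6]. It also uses the idea of Yekhanin and Dumer [26] that the shortest unwanted relations may be confined to affine lines. Lowering the count of a linear configuration by a small Fourier perturbation is familiar in additive combinatorics [4].
- Theorem 4 is an approximate form of Rao's rank argument.

## 4 LSS accuracy

Define an operator $P_r$ on the mean zero functions in $L^2(\lambda_r)$ by

$$\langle\phi,P_r\psi\rangle=E[\mu_r(\phi)\mu_r(\psi)].$$

Jensen's inequality gives $0\le P_r\le1$. For $r\in v$, let $P_r$ act on $f_v$ through block $r$. Put

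$$e_r^2=\sum_{v\ni r}\langle f_v,P_rf_v\rangle=E\int\Big(\int f\,d(\mu_r-\lambda_r)\Big)^2dX^{-\mathcal A_r}.$$

Owen's $\mathcal E_n^r(f)$ is the supremum of the absolute value of the inner integral, so $e_r^2\le E[\mathcal E_n^r(f)^2]$.

**Lemma 1** *For each finite set $w$ of blocks,*

$$E\|F_w\|_G^2=\sum_{v\supseteq w}\tau(v,w),\qquad \tau(v,w)=\Big\langle f_v,\prod_{r\in w}(1-P_r)\prod_{r\in v-w}P_r\,f_v\Big\rangle\ge0.\tag{3}$$

*Consequently $V(I_G)\le\sum_re_r^2$. For a pattern of order at most $c<\infty$,*

$$0\le\delta(\mathcal H)\le\min\Big\{\sum_re_r^2,\ (c+1)\rho^2(\mathcal H)\sup_r\|P_r\|\Big\}.\tag{4}$$

*If the rules are consistent, then $\delta(\mathcal H)\to0$ for fixed $f$ and $\mathcal H$. All of this holds for arbitrary probability measures $\lambda_r$.*

**Proof:** Split $L^2(\lambda_r)$ into constants and mean zero functions. The forms $E[\mu_r(\phi)\mu_r(\psi)]$ and $E[\mu_r(\phi\psi)-\mu_r(\phi)\mu_r(\psi)]$ have operators $1\oplus P_r$ and $0\oplus(1-P_r)$. By independence, the bilinear form associated with $E\|F_w\|_G^2$ factors on products of functions of single blocks. The second operator appears for $r\in w$ and the first for $r\notin w$. Such finite products span a dense subspace, and $E\|F_w\|_G^2\le\|f\|^2$. This proves (3).

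The $P_r$ commute, so $\tau\ge0$. For $r\in v$,

$$\sum_{w\subseteq v}\tau(v,w)=\|f_v\|^2,\qquad\sum_{w\subseteq v-\{r\}}\tau(v,w)=\langle f_v,P_rf_v\rangle.$$

Taking $w=\emptyset$ in (3) now bounds $V(I_G)$.

Since $\mathcal H$ is closed under subsets, $\delta(\mathcal H)$ is the sum of $\tau(v,w)$ over $v\notin\mathcal H$ and $w\in\mathcal H$ with $w\subseteq v$. Each $v\notin\mathcal H$ has a subset $v^*\notin\mathcal H$ with $|v^*|\le c+1$, and every $w\in\mathcal H$ omits some member of $v^*$. Hence

$$0\le\delta(\mathcal H)\le\sum_{v\notin\mathcal H}\sum_{r\in v^*}\langle f_v,P_rf_v\rangle,$$

which gives (4). Consistency makes each $P_r$ tend strongly to zero, so the last sum tends to zero by dominated convergence. ∎

**Theorem 1** *Under (U), for $n\ge2$, $k\le\infty$ and $f\in L^2$,*

$$\Big|V_{\rm LSS}(\hat I)-V(I_G)-\frac{\rho^2-\delta(\mathcal H_1)}n\Big|\le\frac{\rho^2}{n(n-1)}.$$

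*Thus (1) holds whenever $\sum_re_r^2=o(1/n)$. For consistent rules, (1) holds if and only if $V(I_G)=o(1/n)$.*

**Proof:** We use the classical calculation for lattice sampling [13, 15]. If $\phi$ has mean zero on $\{0,\dots,n-1\}$, then $E(\phi(\pi_r(1))\mid\pi_r(0))=-\phi(\pi_r(0))/(n-1)$. Given $\mathcal X$, two runs therefore have covariance $\sum_{w\ne\emptyset}(-1/(n-1))^{|w|}\|F_w\|_G^2$. So

$$nV_{\rm LSS}(\hat I\mid\mathcal X)=\sum_{|w|\ge2}\Big(1+\frac{(-1)^{|w|}}{(n-1)^{|w|-1}}\Big)\|F_w\|_G^2,$$

and

$$\Big(1-\frac1{(n-1)^2}\Big)R^2\le nV_{\rm LSS}(\hat I\mid\mathcal X)\le\frac n{n-1}R^2.\tag{5}$$

Now apply (2) and Lemma 1. ∎

We read Owen's hypothesis $\mathcal E_n^r(f)=o(n^{-1/2})$ as holding at least in mean square. For finite $k$ it implies $\sum_re_r^2=o(1/n)$. Theorem 1 thus contains his Theorem 2, without his further conditions on products of ANOVA terms. It also shows that better block rules cannot remove the term $\rho^2/n$. For that the permutations must change.

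## 5 Coupled run orders

### 5.1 Sorting

List all binary digits of the variables of block $r$ in one sequence. When $s_r<\infty$, list the first digits first, then the second digits, and so on. The first $a$ entries cut $[0,1)^{\mathcal A_r}$ into $2^a$ *cells* of equal volume. Sort the points lexicographically by this sequence. For every $a$, the points of a cell then have consecutive ranks.

Let $T_a$ be conditional expectation given the cell of every block. It commutes with the ANOVA decomposition, and $T_af\to f$ in $L^2$. Define

$$\omega_a^2=\sum_{v\in\mathcal H,\ |v|\ge2}\|f_v-T_af_v\|^2\le\|f-T_af\|^2.$$

Let $D(f)=\sum_j\|\partial f/\partial X^j\|^2$. Commuting orthogonal projections satisfy

$$1-\prod_j\Pi_j\le\sum_j(1-\Pi_j).\tag{6}$$

If all $s_r\le s$, then (6) and the Poincaré inequality on an interval give

$$\rho^2\le D(f),\qquad\omega_a^2\le4^{-\lfloor a/s\rfloor}D(f).\tag{7}$$

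### 5.2 Affine orders

In this subsection and the next, the number of points is $N=2^m$. Identify ranks and run numbers with $\mathbb F_2^m$ by their binary digits, leading digit first. An *affine order* is

$$\pi_r(i)=M_r^{\mathsf T}i+b_r.$$

The $M_r$ are random invertible matrices, independent of $\mathcal X$ but not necessarily of each other. The $b_r$ are uniform and independent of each other and of everything else.

A *frequency* is a sequence $h=(h_r)$ of vectors in $\mathbb F_2^m$ with finite support. Write $|h|$ for the size of the support. The functions $\chi_h(i_1,i_2,\dots)=(-1)^{\sum_rh_r\cdot i_r}$ are an orthonormal basis on the grid. Let $\hat F(h)$ be the coefficients of $F$. Those with support $w$ make up $F_w$. Put

$$p_h=\Pr\Big(\sum_rM_rh_r=0\Big).$$

**Lemma 2** *For an affine order, $E(\hat I\mid\mathcal X)=I_G$ and $V(\hat I\mid\mathcal X)=\sum_{|h|\ge2}p_h\hat F(h)^2$.*

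**Proof:** The average of $\chi_h$ over the runs is $\chi_h(b_1,b_2,\dots)$ if $\sum_rM_rh_r=0$, and zero otherwise. The shifts make these averages orthogonal. Invertibility gives $p_h=0$ when $|h|=1$. Each run is uniform on the grid, so the formula passes to $L^2$ limits. ∎

Let $q=2^\ell\le N$. Call $h$ *coarse* if each $h_r$ vanishes after its first $\ell$ digits. Let $\mathcal K(\mathcal H,q)$ be the set of coarse $h$ with $|h|\ge2$ and support in $\mathcal H$. For a set $\mathcal K$ of frequencies, put

$$Z(\mathcal K)=\sum_{|h|\ge2,\ h\notin\mathcal K}\hat F(h)^2.$$

**Lemma 3** *Let $\mathcal H$ have order at most $c$, and let $Z=Z(\mathcal K(\mathcal H,q))$. Then $R^2(\mathcal H)\le Z\le R^2$. Under (U), for every integer $a\ge0$,*

$$EZ\le\rho^2(\mathcal H)+\omega_a^2+3\sqrt{c2^a/q}\,\rho^2.$$

**Proof:** The first claim is immediate. Cut the ranks of block $r$ into $q$ consecutive batches of equal size. Let $\Pi_r$ average within these batches. Then $\Pi=\prod_r\Pi_r$ projects onto the coarse frequencies.

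Suppose that $\phi$ takes constant values $\phi_1,\dots,\phi_{2^a}$ on the cells of block $r$. Then $(1-\Pi_r)\phi$ vanishes except on batches that meet two or more cells. Each such batch contributes to its squared norm at most $q^{-1}\sum\phi_j^2$, summed over the cells that it meets. A cell meets at most two such batches. So, wherever the points lie,

$$\|(1-\Pi_r)\phi\|_G^2\le\frac2q\sum_j\phi_j^2=\zeta\|\phi\|^2,\qquad\zeta=2^{a+1}/q.$$

Let $g=\sum_{v\in\mathcal H,|v|\ge2}T_af_v$. On the grid, $1-\Pi_r$ annihilates the terms of $g$ that do not involve $r$. Apply the last bound to the sum of the other terms, with the remaining blocks fixed, and average using (U). By (6),

$$E\|(1-\Pi)g\|_G^2\le\zeta\sum_r\sum_{v\ni r}\|g_v\|^2\le c\zeta\|g\|^2.$$

The grid function $f_{\rm add}+\Pi g$ has none of the frequencies counted in $Z$. Hence $\sqrt{EZ}\le x+\sqrt{c\zeta}\,y$, where

$$x^2=\|f-f_{\rm add}-g\|^2=\rho^2(\mathcal H)+\omega_a^2,\qquad y=\|g\|,\qquad x^2+y^2=\rho^2.$$

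If $c\zeta\le1$, this gives $EZ\le x^2+2\sqrt{c\zeta}\,\rho^2$. Otherwise the same bound follows from $EZ\le ER^2\le\rho^2$. Finally, $2\sqrt2<3$. ∎

### 5.3 Choosing the matrices

Say that $h$ *ends at* the largest index in its support.

**Lemma 4** *Let $\mathcal K$ be a set of frequencies with $|h|\ge2$, of which at most $L$ end at any one block. Suppose that $(L+1)/N\le\epsilon\le1/2$. Then there is an affine order with $p_h=0$ on $\mathcal K$, and $|Np_h-1|\le2\epsilon$ for all other $h$ with $|h|\ge2$.*

**Proof:** For $r=1,2,\dots$, draw uniform invertible matrices until one, taken as $M_r$, gives $\sum_{j\le r}M_jh_j\ne0$ for every $h\in\mathcal K$ ending at $r$. A uniform invertible matrix sends a nonzero vector to a uniform nonzero vector. So, given the past, a trial is rejected with probability at most $L/(N-1)$. Conditioning on the matrices before the end of $h$ gives, for every $h\ne0$,

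$$p_h\le\beta:=\frac1{N-1-L}\le\frac1{N(1-\epsilon)}\le\frac{1+2\epsilon}N.$$

For the lower bound, let $h\notin\mathcal K$ end at $r$, with $|h|\ge2$. Put $y=\sum_{j<r}M_jh_j$, and let $M$ be the first trial for $M_r$. Since $\Pr(y=0)\le\beta$,

$$\Pr(Mh_r=y)\ge\frac{1-\beta}{N-1}.$$

Let $h'\in\mathcal K$ end at $r$, and define $y'$ in the same way. We claim that

$$\Pr(Mh_r=y,\ Mh_r'=y')\le\frac\beta{N-1}.$$

If $h_r'\ne h_r$, the two vectors are linearly independent. The probability is then at most $1/((N-1)(N-2))$, and $\beta\ge1/(N-2)$ because $L\ge1$. If $h_r'=h_r$, the event requires $y=y'$, which has probability $p_{h+h'}\le\beta$ and does not involve $M$. This proves the claim.

Subtracting these at most $L$ causes of rejection gives

$$(N-1)p_h\ge1-(L+1)\beta\ge1-2\epsilon.\qquad∎$$

### 5.4 General sample sizes

Let $q=2^\ell\ge2$ and $n\ge q^4$. Write $n=n_0+n_1+\dots+n_J$, where $n_1,\dots,n_J$ are the terms in the binary expansion of $n$ that exceed $n/q$. Then $J\le\ell$ and $n_0<2n/q$.

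Independently in each block, split the points uniformly at random into pieces of these sizes. Join the pieces of size $n_0$, if any, by LSS. For each $j\ge1$, sort the pieces of size $n_j$ and join them by an affine order, independently over $j$. We call the result a *coupled order*.

Let $V_j$ be the variance of the average over piece $j$, given $\mathcal X$ and the split. Write $G_j$, $R_j$ and $Z_j$ for the grid quantities of that piece. Each piece satisfies (U) if $\mathcal X$ does.

**Lemma 5** *For any point sets with $\|F\|_G<\infty$, a coupled order has $E(\hat I\mid\mathcal X)=I_G$ and*

$$0\le nV(\hat I\mid\mathcal X)-\sum_{j\ge1}\frac{n_j}nE(n_jV_j\mid\mathcal X)\le\frac5qR^2.\tag{8}$$

*For a pattern of order at most $c$ and each nonempty piece,*

$$\Big(1-\frac{c+1}{n_j}\Big)R^2(\mathcal H)\le E(R_j^2(\mathcal H)\mid\mathcal X)\le R^2(\mathcal H).\tag{9}$$

**Proof:** Condition on $\mathcal X$. Apply Lemma 1 to $F$, with piece $j$ as a rule for the uniform distribution on $\{0,\dots,n-1\}$. This is sampling without replacement, so $P_r$ is multiplication by

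$$\kappa_j=\frac{n-n_j}{n_j(n-1)}\le\frac1{n_j}.$$

Thus (4) gives (9).

Given the split, $\hat I$ has mean $\bar I=\sum_{j\ge0}(n_j/n)I_{G_j}$ and variance $\sum_{j\ge0}(n_j/n)^2V_j$. The mean of $\bar I$ is $I_G$. By (5) and (9), the term with $j=0$ contributes at most $2(n_0/n)R^2\le4R^2/q$ to $nV(\hat I\mid\mathcal X)$. It contributes nothing if $n_0\le1$.

The additive part of $F$ contributes a constant to $\bar I$. By (3), the contribution of the rest of $F$ to $I_{G_j}$ has mean square

$$\sum_{|w|\ge2}\kappa_j^{|w|}\|F_w\|_G^2\le R^2/n_j^2.$$

The triangle inequality gives $nV(\bar I\mid\mathcal X)\le(\ell+1)^2R^2/n\le R^2/q$. This proves (8). ∎

## 6 Accuracy of coupled orders

### 6.1 RQMC points

**Theorem 2** *Let $k\le\infty$. Let $\mathcal H$ have order at most $c$ and degree at most $\Delta$, where $c\ge2$ and $\Delta\ge1$. Let $q\ge2$ be a power of two, and let $n\ge\Delta q^{c+2}$. There is a coupled order with the following properties. Under (U), for every $f\in L^2$, we have $E\hat I=I$ and*

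$$V(\hat I)\le\Big(1+\frac8q\Big)V_{\rm LSS}(\hat I).\tag{10}$$

*Moreover,*

$$V(\hat I)=V(I_G)+\frac{\rho^2(\mathcal H)+\mathcal R}n,$$

*where, for every integer $a\ge0$,*

$$-\delta(\mathcal H)-\frac5q\rho^2\ \le\ \mathcal R\ \le\ \omega_a^2+\Big(3\sqrt{\frac{c2^a}q}+\frac7q\Big)\rho^2.\tag{11}$$

**Proof:** On each piece $j\ge1$, use Lemma 4 with $\mathcal K=\mathcal K(\mathcal H,q)$. Here

$$L+1\le\Delta(q-1)^c+1\le\Delta q^c,\qquad n_j>\Delta q^{c+1},$$

so we may take $\epsilon=1/q$. By Lemma 2,

$$(1-2/q)Z_j\le n_jV_j\le Z_j+(2/q)R_j^2.\tag{12}$$

Insert the upper bound in (8) and take expectations. Lemma 3, together with $ER_j^2\le ER^2\le\rho^2$ and (2), gives the upper bound in (11).

Next use $R_j^2(\mathcal H)\le Z_j\le R_j^2$ in (12), and apply (8) and (9). Since $(c+1)/n_j\le1/q$ and $\sum_{j\ge1}n_j/n\ge1-2/q$, we obtain

$$(1-5/q)R^2(\mathcal H)\le nV(\hat I\mid\mathcal X)\le(1+7/q)R^2.\tag{13}$$

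The expectation of the left inequality gives the lower bound in (11).

Finally, $(n-1)^2\ge q+8$, so $1+7/q\le(1+8/q)(1-(n-1)^{-2})$. Comparing (13) with (5) and using (2) proves (10). ∎

The number and the dimensions of the blocks do not appear in the hypothesis.

**Corollary 1** *Assume (U), fix the blocks, and let $n\to\infty$.*

*(a) Fix a pattern of finite order and degree, and use the largest $q$ allowed in Theorem 2. If the rules are consistent, or if $\sum_re_r^2\to0$, then*

$$V(\hat I)=V(I_G)+\frac{\rho^2(\mathcal H)}n+o\Big(\frac1n\Big).$$

*(b) There are coupled orders for which $V(\hat I)=V(I_G)+o(1/n)$ for every $f\in L^2$. In particular, $V(\hat I)=o(1/n)$ whenever $\sum_re_r^2=o(1/n)$.*

*In both cases $V(\hat I)\le(1+o(1))V_{\rm LSS}(\hat I)$, uniformly over $f\in L^2$.*

**Proof:** For (a), Lemma 1 gives $\delta(\mathcal H)\to0$. Let $n\to\infty$ and then $a\to\infty$ in (11).

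For (b), let $c$ be the largest integer with $2^{c(c+3)}\le n$, and take $q=\Delta=2^c$. Let $\mathcal H$ consist of the singletons and all subsets of the first $\min(c,k)$ blocks. Then $\rho^2(\mathcal H)\to0$ and $c/q\to0$. By (11),

$$\limsup_n\,n\big(V(\hat I)-V(I_G)\big)\le\|f-T_af\|^2$$

for every $a$. The difference on the left is nonnegative by (2). The last assertion is (10). ∎

Under the hypotheses that give (1) for RQMC points, the same points in a different order therefore give variance $o(1/n)$.

### 6.2 QMC points

The next result is the counterpart of Theorem 1 of [16]. It does not assume (U).

**Proposition 1** *Let $d<\infty$ and let $f$ be Riemann integrable. Suppose that the points are nonrandom and that $\mu_r\to\lambda_r$ weakly. The orders of Corollary 1 have the same bias $I_G-I$ as LSS. In case (a), $nV(\hat I)\to\rho^2(\mathcal H)$. In case (b), $nV(\hat I)\to0$.*

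**Proof:** Lemma 5, (12) and (13) hold for nonrandom points. This gives the bias, and shows that $\sqrt{nV(\hat I)}$ is a seminorm in $f$ bounded by $3\|F\|_G$. Also $\|f-T_af\|_G\to\|f-T_af\|$. So it is enough to treat step functions $f=T_af$. In case (b), $\mathcal H$ eventually contains every set of blocks, so in both cases we may take $\mathcal H$ fixed and $q\to\infty$.

For a step function, $R^2(\mathcal H)$ is a polynomial in the cell frequencies, and so tends to $\rho^2(\mathcal H)$. Then (13) gives the lower limit.

Let $g=\sum_{v\in\mathcal H}f_v$. At most $2^a$ batches of a block meet more than one cell. As in Lemma 3,

$$\sqrt{Z_j}\le\|f-g\|_{G_j}+\sqrt{k2^a/q}\,\sup|g|.$$

Since $E\|f-g\|_{G_j}^2=\|f-g\|_G^2\to\rho^2(\mathcal H)$, the upper limit follows from (8) and (12). ∎

### 6.3 Smooth integrands

A *stratified block* is a single variable with one independent uniform point in each interval $[i/n,(i+1)/n)$. For such a block, $nP_r$ is the identity minus averaging within these intervals. Write $\partial^v$ for the mixed derivative taken once in each variable of $v$.

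**Proposition 2** *Let all $k\le\infty$ blocks be stratified, and let $n=2^m$. Let $\mathcal H$, $c$ and $\Delta$ be as in Theorem 2, and suppose that $0<\Delta m^{c-1}/n\le\epsilon\le1/2$. There is an affine order such that, whenever the derivatives below exist in $L^2$,*

$$V(\hat I)\le\frac{1+3\epsilon}n\rho^2(\mathcal H)+C_c\,\frac{\Delta^2m^{3(c-1)}}{\epsilon^2n^3}\sum_{\emptyset\ne v\in\mathcal H}\|\partial^vf_v\|^2.$$

*The constant $C_c$ depends only on $c$.*

**Proof:** The *level* of $h_r\ne0$ is the position of its last nonzero digit. Let $b$ be the largest integer with $\Delta m^{c-1}2^b\le\epsilon n$, so that $0\le b<m$. Let $\mathcal K$ contain the $h$ with $|h|\ge2$, support in $\mathcal H$, and total level at most $b$. A given support has at most $m^{c-1}2^{j-2}$ frequencies of total level $j\le b$, and none if $j<2$. Thus $L+1\le\epsilon n$, and Lemma 4 applies.

The digits of a rank are now the first $m$ digits of its point. So each $\chi_h$ is the restriction of a Walsh function. Let $g$ be the projection of $f$ on the Walsh functions indexed by $\mathcal K$, and put $x^2=\|f-f_{\rm add}-g\|^2$. Then $EZ(\mathcal K)\le x^2$. Each $P_r$ annihilates the terms of $g$ that involve $r$, so (3) gives

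$$V(I_G)\le n^{-3}\sum_r\|f_{\{r\}}'\|^2+n^{-2}x^2.$$

Since $1/n\le\epsilon$, Lemmas 2 and 4 yield

$$V(\hat I)\le\frac{1+3\epsilon}nx^2+n^{-3}\sum_r\|f_{\{r\}}'\|^2.$$

In one variable, the Poincaré inequality gives $\|(T_l-T_{l-1})\phi\|\le2^{1-l}\|\phi'\|/\pi\le2^{-l}\|\phi'\|$. Applying this in each variable of $v$,

$$x^2\le\rho^2(\mathcal H)+\Big(\sum_{j>b}j^{c-1}4^{-j}\Big)\sum_{v\in\mathcal H,\,|v|\ge2}\|\partial^vf_v\|^2.$$

The sum over $j$ is $O_c(m^{c-1}4^{-b})$, and $2^{-b}<2\Delta m^{c-1}/(\epsilon n)$. ∎

For sliding windows of fixed length, the smooth interactions within all windows therefore contribute at the rate $n^{-3}$, up to logarithms, however long the simulation is.

## 7 All interactions of low order

The pattern $\mathcal H_c$ has degree of order $k^{c-1}$. Theorem 2 therefore handles triples when $k=o(n^{1/2})$, and sets of five when $k=o(n^{1/4})$. A different choice of matrices doubles both exponents.

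We must give up exact cancellation. Suppose that $q\ge4$ and that $p_h=0$ for every coarse $h$ with $1\le|h|\le3$. Take distinct nonzero vectors $u,u'$ supported on the first $\ell$ digits. Then $M_iu+M_ju'+M_l(u+u')=0$ only when $i=j=l$. The bound on tricolored sum-free sets in [1] forces $k=O(N^{1-\epsilon_0})$ for an absolute $\epsilon_0>0$. For the variance, however, it is enough that $Np_h$ be small.

We use Weil's bound [10, Theorem 5.38]. If $Q$ is a power of two, $\psi$ is a nontrivial additive character of $\mathbb F_Q$, and $P$ is a polynomial of odd degree, then

$$\Big|\sum_{y\in\mathbb F_Q}\psi(P(y))\Big|\le(\deg P-1)\sqrt Q.$$

**Lemma 6** *Let $t\in\{1,2\}$, $c=2t+1$, $q=2^\ell\ge4$ and $\eta>0$. There is a constant $C_0=C_0(q,\eta)$ such that, whenever $N=2^m\ge C_0k^t$, some affine order satisfies*

$$Np_h\le\eta\quad\text{for coarse }h\text{ with }1\le|h|\le c,\qquad Np_h\le1+\eta\quad\text{for all }h\ne0.$$

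**Proof:** *Construction.* For $0<\theta\le1/q$, let $\nu_\theta$ be the distribution on $\mathbb F_q$ whose density relative to the uniform distribution is $1-(q-1)\theta$ at zero and $1+\theta$ elsewhere. It is invariant under multiplication by nonzero scalars. All its nontrivial Fourier coefficients equal $-\theta$.

We will choose a small $\theta$, then a small $\vartheta$, and then a large $C_0$. Put $K=\lceil\theta^{-c-1/2}\rceil$. Put $K'=0$ if $t=1$, and $K'=\lceil\vartheta^{-4}\rceil$ if $t=2$. Let $Q$ be the largest power of $q$ with $Q^tq^K\le N$. Then

$$Q/k\ge(C_0q^{-K})^{1/t}/q,$$

which can be made as large as we like.

Identify $\mathbb F_2^m$ additively with $\mathbb F_Q^t\times\mathbb F_q^K\times\mathbb F_2^{m'}$. Fix a basis of $\mathbb F_Q$ over $\mathbb F_q$. Let $\varphi$ be the density, relative to uniform, of an element of $\mathbb F_Q$ with independent coordinates, the first $K'$ from $\nu_\vartheta$ and the rest uniform. Both $\max\varphi$ and the sum of the absolute Fourier coefficients of $\varphi$ are at most $2^{K'}$.

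Draw $x_1,\dots,x_k$ in turn from $\varphi$, rejecting zero and the $\mathbb F_q$ multiples of earlier choices. A trial is rejected with probability at most $\epsilon=2^{K'}kq/Q$. Independently, draw independent $z_r\sim\nu_\theta^{\otimes K}$ and independent uniform $\mathbb F_2$ linear maps $B_r:\mathbb F_q\to\mathbb F_2^{m'}$. Let

$$\Phi(x)=x\quad(t=1),\qquad\Phi(x)=(x,x^{q+1})\quad(t=2).$$

In the domain of $M_r$, identify the vectors supported on the first $\ell$ digits with $\mathbb F_q$. Define

$$M_r\gamma=\big(\Phi(\gamma x_r),\ \gamma z_r,\ B_r\gamma\big),\qquad\gamma\in\mathbb F_q.$$

This map is additive because $\gamma^{q+1}=\gamma^2$, and injective because $x_r\ne0$. Extend each $M_r$ to an invertible matrix, uniformly and independently.

*Reduction.* If $h$ is not coarse, then some $M_rh_r$ is conditionally uniform on $N-q$ vectors, given the other matrices and all the restrictions to $\mathbb F_q$. So $Np_h\le N/(N-q)\le1+\eta$ for large $C_0$.

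Now let $h\ne0$ be coarse. Put $y_r=h_rx_r$ for $r$ in its support. The three components of $\sum_rM_rh_r$ are independent, and the third is uniform. By Fourier inversion for the second, $Np_h=\alpha_h\beta_{|h|}$, where

$$\alpha_h=Q^t\Pr\Big(\sum_r\Phi(y_r)=0\Big),\qquad\beta_j=\big(1+(q-1)(-\theta)^j\big)^K.$$

As $\theta\to0$, we have $\beta_c\le\exp(-\theta^{-1/2})\to0$, because $c$ is odd. Also $\sup_{j>c}\beta_j\le\exp(qK\theta^{c+1})\to1$. Fix $\theta$ so that $\beta_c<\eta$ and $\sup_{j>c}\beta_j<1+\eta$. It remains to show that, for any $\eta'>0$, we can choose $\vartheta$ and $C_0$ so that

$$\alpha_h\le\eta'\quad(|h|<c),\qquad\alpha_h\le1+\eta'\quad(|h|\ge c).\tag{14}$$

The $y_r$ are nonzero and pairwise nonproportional over $\mathbb F_q$. Given all earlier $x_j$, the density of $y_r$ is at most $\varphi/(1-\epsilon)$. For $t=1$ this gives $\alpha_h=0$ when $|h|\le2$, and $\alpha_h\le1/(1-\epsilon)$ always. This proves (14) for $t=1$. Let $t=2$ from now on.

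*At most three terms.* Clearly $\alpha_h=0$ when $|h|\le2$. In characteristic two,

$$y^{q+1}+(y+u)^{q+1}+(y+u')^{q+1}+(y+u+u')^{q+1}=u^qu'+u(u')^q.\tag{15}$$

For $u\ne0$, the right side vanishes exactly when $u'/u\in\mathbb F_q$. Three terms with sum zero have the form $u,u',u+u'$, with $u'/u\notin\mathbb F_q$. Taking $y=0$ in (15) shows that $\alpha_h=0$ when $|h|=3$.

*Four terms.* By (15), four distinct terms whose images under $\Phi$ sum to zero have the form $y+\gamma_iu$, where

$$(\gamma_1,\dots,\gamma_4)=(0,1,\gamma,1+\gamma),\qquad\gamma\in\mathbb F_q-\{0,1\}.$$

For a given $\gamma$, four independent draws from $\varphi$ have this form with probability

$$Q^{-4}\sum_{y,u\in\mathbb F_Q}\prod_{i=1}^4\varphi(y+\gamma_iu)=Q^{-2}\Lambda^{K'}.$$

Here $\Lambda\ge0$ is the corresponding average for one coordinate with distribution $\nu_\vartheta$. By Fourier expansion, $\Lambda$ is the sum of $(-\vartheta)^{\#\{i:\xi_i\ne0\}}$ over $\xi\in\mathbb F_q^4$ with $\sum_i\xi_i=\sum_i\gamma_i\xi_i=0$. The $\gamma_i$ are distinct. So, besides zero, there are $4(q-1)$ solutions with three nonzero entries and $(q-1)(q-3)$ with four. Therefore

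$$\Lambda=1-4(q-1)\vartheta^3+(q-1)(q-3)\vartheta^4\le1-\vartheta^3.$$

Summing over $\gamma$, and using the conditional density bound four times,

$$\alpha_h\le(1-\epsilon)^{-4}q\,e^{-1/\vartheta}\qquad(|h|=4).\tag{16}$$

*Five or more terms.* Condition on all $x_j$ that precede the last five indices in the support. The joint law of the last five $y_r$ is at most $(1-\epsilon)^{-5}$ times that of independent draws from $\varphi$. Fourier inversion gives

$$\alpha_h\le(1-\epsilon)^{-5}\sum_{\xi,\xi'\in\mathbb F_Q}\Big|\frac1Q\sum_y\varphi(y)\psi(\xi y+\xi'y^{q+1})\Big|^5.$$

The terms with $\xi'=0$ sum to $(1+(q-1)\vartheta^5)^{K'}$. For $\xi'\ne0$, expand $\varphi$ in characters and apply Weil's bound. The inner average is then at most $2^{K'}qQ^{-1/2}$ in absolute value. Hence

$$\alpha_h\le(1-\epsilon)^{-5}\Big[\big(1+(q-1)\vartheta^5\big)^{K'}+(2^{K'}q)^5Q^{-1/2}\Big]\qquad(|h|\ge5).\tag{17}$$

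As $\vartheta\to0$, both $qe^{-1/\vartheta}$ and $K'\vartheta^5$ tend to zero. For fixed $\vartheta$, both $\epsilon$ and $Q^{-1/2}$ tend to zero as $C_0\to\infty$, uniformly in $k$ and $N$. So (16) and (17) give (14). ∎

**Theorem 3** *Let $t\in\{1,2\}$, and let $q\ge4$ be a power of two. There is a constant $C(q)$ such that, for $n\ge C(q)k^t$, some coupled order has the following properties. Under (U), for every $f\in L^2$, it is unbiased and satisfies (10). For every integer $a\ge0$,*

$$V(\hat I)\le V(I_G)+\frac1n\bigg[\sum_{|v|>2t+1}\|f_v\|^2+\omega_a^2+\Big(3\sqrt{\frac{(2t+1)2^a}q}+\frac7q\Big)\rho^2\bigg],$$

*where $\omega_a$ refers to the pattern $\mathcal H_{2t+1}$.*

**Proof:** Take $C(q)=\max\{q^4,\,qC_0(q,1/q)\}$, and use Lemma 6 with $\eta=1/q$ on each piece $j\ge1$. Lemma 2 gives $n_jV_j\le Z_j+R_j^2/q$, with $\mathcal K=\mathcal K(\mathcal H_{2t+1},q)$. This implies the upper bound in (12). The proofs of (10) and of the upper bound in (11) used nothing else about the matrices. ∎

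## 8 Limits on any method

The next bound allows arbitrary points and weights.

**Theorem 4** *Let $t\le k$ and $H$ be positive integers with $(kH/t)^t\ge2n$. Let $\tilde I(f)=\sum_{i=0}^{n-1}w_if(X_i)$ be a rule on $[0,1)^k$, whose random points and real weights are chosen without reference to $f$. Then some trigonometric polynomial $f$, depending on at most $2t$ variables, has $D(f)\le1$ and*

$$E(\tilde I(f)-I)^2\ge\frac1{64\pi^2tH^2n}.$$

**Proof:** There are $\binom ktH^t\ge2n$ vectors $\xi\in\{0,\dots,H\}^k$ with exactly $t$ nonzero entries. Choose $2n$ of them, and form the matrix with entries $\tilde I(e^{2\pi\mathrm i(\xi-\xi')\cdot X})$. It has rank at most $n$, while the matrix of true integrals is the identity. Their difference is minus the identity on a subspace of dimension at least $n$. So its squared Frobenius norm is at least $n$.

One of the $4n^2$ entries therefore has mean squared error at least $1/(4n)$. The real or imaginary part of that integrand has mean squared error at least $1/(8n)$. It also has $D\le4\pi^2\|\xi-\xi'\|^2\le8\pi^2tH^2$. Divide it by $(8\pi^2tH^2)^{1/2}$. ∎

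**Definition 2** *Fix $s<\infty$. A sequence of patterns $\mathcal H^{(n)}$, on $k_n\le\infty$ blocks, is removable if the following holds. For all blocks with $s_r\le s$ and all point sets satisfying (U), there are run orders with*

$$E(\hat I-I)^2\le V(I_G)+\frac{\rho^2(\mathcal H^{(n)})+o(1)}n,$$

*uniformly over $f$ with $D(f)\le1$.*

**Corollary 2** *Fix $c\ge2$.*

*(a) Let $\Delta_n$ be positive integers. Every sequence of patterns of order at most $c$ and degree at most $\Delta_n$ is removable if and only if $\Delta_n=o(n)$.*

*(b) For $c\le5$, the pattern $\mathcal H_c$ on $k_n$ blocks is removable if and only if $k_n=o(n^{1/\lfloor c/2\rfloor})$.*

*When these growth conditions hold, the orders can be taken unbiased, with $V(\hat I)\le(1+o(1))V_{\rm LSS}(\hat I)$ uniformly over all $f\in L^2$.*

**Proof:** Put $t=\lfloor c/2\rfloor$. For sufficiency, let $q=2^\ell$ tend to infinity slowly enough for Theorem 2, or Theorem 3, to apply. Take $a=\lfloor\ell/2\rfloor$ and use (7). For even $c$ in (b), note that $\rho^2(\mathcal H_{c+1})\le\rho^2(\mathcal H_c)$.

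For necessity, use stratified blocks, so that $V(I_G)\le\sum_re_r^2\le n^{-3}D(f)$. Suppose that $k_n\ge\kappa n^{1/t}$ along a subsequence, with $\kappa>0$. Apply Theorem 4 to the first $\lceil\kappa n^{1/t}\rceil$ variables, with $H=\lceil2t/\kappa\rceil$. It gives integrands with $D(f)\le1$ and $\rho^2(\mathcal H_c)=0$ for which $nE(\hat I-I)^2$ stays bounded away from zero. This proves necessity in (b).

For (a), apply this conclusion to $\mathcal H_2$ on $\Delta_n+1$ blocks, which has degree $\Delta_n$. ∎

## 9 Conclusions

The term $\rho^2/n$ in the LSS variance comes from shuffling the blocks independently. Coupled orders keep every block rule intact and can also balance interactions between blocks. Under (U) they are unbiased, so independent replicates still estimate their variance.

For a given grid, some loss relative to LSS is unavoidable. When $k$ is finite, Parseval's identity shows that the conditional variances of the functions in an orthonormal basis sum to $n^{k-1}-1$, for every run order with conditional mean $I_G$. A gain for one function is thus a loss for another. Inequality (10) says that the loss can be spread thinly.

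Some matters are left open. For $c\ge6$, our arguments show that $k=o(n^{1/(c-1)})$ suffices to remove $\mathcal H_c$ and that $k=o(n^{1/\lfloor c/2\rfloor})$ is necessary. We have not closed this gap. The constant $C(q)$ in Theorem 3 is very large, so that theorem locates a threshold and is not a practical recipe. Finally, our results concern bias and variance, and we make no claim that the errors are approximately normal. Limit theorems for Latin hypercubes, such as that of Loh [11], rely on independent permutations.

## References

[1] J. Blasiak, T. Church, H. Cohn, J. A. Grochow, E. Naslund, W. F. Sawin, and C. Umans. On cap sets and the group-theoretic approach to matrix multiplication. *Discrete Analysis*, 2017:3.

[2] J. Dick, T. Goda, and K. Suzuki. Component-by-component construction of randomized rank-1 lattice rules achieving almost the optimal randomized error rate. *Mathematics of Computation*, 91, 2022.

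[3] I. Dumer. Nonbinary double-error-correcting codes designed by means of algebraic varieties. *IEEE Transactions on Information Theory*, 41, 1995.

[4] J. Fox, H. T. Pham, and Y. Zhao. Common and Sidorenko linear equations. *Quarterly Journal of Mathematics*, 72, 2021.

[5] M. Gerber and N. Chopin. Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society B*, 77, 2015.

[6] R. Gold. Maximal recursive sequences with 3-valued recursive cross-correlation functions. *IEEE Transactions on Information Theory*, 14, 1968.

[7] P. Kritzer, F. Y. Kuo, D. Nuyens, and M. Ullrich. Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. *Journal of Approximation Theory*, 240, 2019.

[8] P. L'Ecuyer, C. Lécot, and B. Tuffin. A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56, 2008.

[9] P. L'Ecuyer and C. Lemieux. Recent advances in randomized quasi-Monte Carlo methods. In *Modeling Uncertainty*. Kluwer, 2002.

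[10] R. Lidl and H. Niederreiter. *Finite Fields (2nd Ed.)*. Cambridge University Press, 1997.

[11] W.-L. Loh. On Latin hypercube sampling. *Annals of Statistics*, 24:2058–2080, 1996.

[12] J. Matoušek. On the $L_2$-discrepancy for anchored boxes. *Journal of Complexity*, 14, 1998.

[13] H. D. Patterson. The errors of lattice sampling. *Journal of the Royal Statistical Society B*, 16:140–149, 1954.

[14] A. B. Owen. Orthogonal arrays for computer experiments, integration and visualization. *Statistica Sinica*, 2:439–452, 1992.

[15] A. B. Owen. Lattice sampling revisited: Monte Carlo variance of means over randomized orthogonal arrays. *Annals of Statistics*, 22:930–945, 1994.

[16] A. B. Owen. Latin supercube sampling for very high dimensional simulations. Stanford University, June 1997. Published in *ACM Transactions on Modeling and Computer Simulation*, 8, 1998.

[17] A. B. Owen. Randomized quasi-Monte Carlo integration. arXiv:2608.17143, 2026.

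[18] L. Paulin, D. Coeurjolly, J.-C. Iehl, N. Bonneel, A. Keller, and V. Ostromoukhov. Cascaded Sobol' sampling. *ACM Transactions on Graphics*, 40, 2021.

[19] C. R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. *Supplement to the Journal of the Royal Statistical Society*, 9, 1947.

[20] M. D. Shields and J. Zhang. The generalization of Latin hypercube sampling. *Reliability Engineering and System Safety*, 148, 2016.

[21] M. Stein. Large sample properties of simulations using Latin hypercube sampling. *Technometrics*, 29:143–151, 1987.

[22] K. Suzuki. Coarse scrambling for Sobol' and Niederreiter sequences. arXiv:2510.02111, 2025.

[23] B. Tang. Orthogonal array-based Latin hypercubes. *Journal of the American Statistical Association*, 88, 1993.

[24] R. R. Varshamov. Estimate of the number of signals in error correcting codes. *Doklady Akademii Nauk SSSR*, 117, 1957.

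[25] S. Yekhanin. Nonlinear fixed-distance codes via real lifts of moment configurations. arXiv:2610.19960, 2026.

[26] S. Yekhanin and I. Dumer. Long nonbinary codes exceeding the Gilbert–Varshamov bound for any fixed distance. *IEEE Transactions on Information Theory*, 50, 2004.
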